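# Worst-Case Optimal Data Access for Approximate Attribute Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute recommendation asks which $k$ of the $d$ attributes of an $n$-record table differ most in distribution between two subsets of records. The framework AFFAIR of Chen, Zhang, Huang and Wang answers this query by sampling, with additive error $\epsilon$ and failure probability $p_f$. Its cost bound charges the inverse selectivity $1/\eta$ to every attribute, grows with the table size, and has no matching lower bound.

We determine the worst-case expected amount of data access, up to absolute constant factors, for all four metric functions of that framework. As in AFFAIR, the subset sizes $n_1,n_2$ are known and no index is used. The lower bounds assume a common bound on the support sizes, $n_1+n_2\le n$, and $\epsilon,p_f$ below absolute constants. For the KS-test, Chebyshev distance and Euclidean distance, the optimal cost is
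$$\Theta\left(\min\left\{n,\frac{\log(d/p_f)}{\eta\epsilon^2}\right\}+d\min\left\{n_1+n_2,\frac{\log(k/p_f)}{\epsilon^2}\right\}\right).$$
For the Earth Mover (total variation) distance we also give a tight formula, which can be smaller than the optimal rate for general distributions. With one attribute of unrestricted support size, two subsets of size $n/2$ and a small constant $p_f$, the cost is $\Theta(\min\{n,n/(\epsilon\log n)\})$. The general rate gives only $O(n/(\epsilon^2\log n))$.

## 1 INTRODUCTION

Trend analysis in OLAP systems often starts from two groups of records, such as the orders placed before and after a price change. A wide table has too many attributes to inspect by hand, so the system recommends the few on which the groups differ most. Scoring every attribute exactly requires a full scan. SeeDB [17], TopKAttr [18] and AFFAIR [2] therefore work with samples.

AFFAIR introduced an approximate top-$k$ query for this task. Its main theorem [2, Thm. 2] bounds the expected cost by
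$$O\left(\min\left\{dn,\ \frac{1}{\epsilon^2\eta}\sum_{\alpha}\Big(\log^{1/2}\frac{d\log n}{p_f}+\sum_{j=1}^2\log^{1/2}(n_js_\alpha)\Big)^2\right\}\right),\tag{1}$$
where $s_\alpha$ is the support size of attribute $\alpha$. This leaves two questions. First, which of the factors in Eqn. 1 are necessary? Second, what does the Earth Mover distance cost? The proof of Eqn. 1 is written for the KS-test, while estimating the Earth Mover distance between general distributions on $s$ values takes about $s/(\epsilon^2\log s)$ independent samples [7, 16]. That rate does not settle the question either, since a table has integer counts and can be read without replacement.

**Main contributions.** We answer both questions in the access model of Sec. 2.1.

- *An algorithm (Thms. 1 and 2).* For the KS-test, Chebyshev distance and Euclidean distance, it removes the $\log(n_js_\alpha)$ and $\log\log n$ terms of Eqn. 1. It pays $1/\eta$ once instead of $d$ times, and it replaces $\log d$ by $\log k$ in the cost per attribute.
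- *An Earth Mover estimator for finite tables (Lem. 3).* When subset $j$ is sampled, the support size that matters is $\min\{s_\alpha,n_1,n_2,\epsilon n_j\}$. The last term saves a factor of up to $1/\epsilon$ over the rate for general distributions. For example, take $n_1=n_2=s_\alpha=n/2$, constant $p_f$ and $\epsilon=1/\sqrt{\log n}$. The general rate is then no better than a scan, while our estimator reads $O(n/\sqrt{\log n})$ cells.
- *Matching lower bounds (Thm. 3).* They hold for all adaptive algorithms when $\epsilon\le10^{-6}$, $p_f\le e^{-7}$, $n_1+n_2\le n$, and the attributes have a common support bound. In this range our algorithm is optimal both in the records it touches and in the cells it reads. In particular, no algorithm attains Eqn. 1 for the Earth Mover distance.

Like the analysis in [2], our bounds count data access and not arithmetic. The constants are not optimized, and we report no experiments.

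## 2 PRELIMINARIES

### 2.1 Problem Statement

A table $\mathcal T$ has $n$ records and a set $A$ of $d$ attributes. Two predicates select nonempty subsets $\mathcal S_1,\mathcal S_2$ of sizes $n_1,n_2$, and $\eta=\min\{n_1,n_2\}/n$. Attribute $\alpha$ takes values in an ordered set $\{e_1,\dots,e_{s_\alpha}\}$. Let $n_{ji}$ be the number of records of $\mathcal S_j$ with value $e_i$. Let $\mathbf p_j=(n_{ji}/n_j)_i$, and let $\mathbf F_j$ be the vector of its prefix sums. The four metric functions of [2] are
$$D_{KS}=\|\mathbf F_1-\mathbf F_2\|_\infty,\quad D_{CH}=\|\mathbf p_1-\mathbf p_2\|_\infty,\quad D_{EU}=\tfrac1{\sqrt2}\|\mathbf p_1-\mathbf p_2\|_2,\quad D_{EM}=\tfrac12\|\mathbf p_1-\mathbf p_2\|_1 .$$
Fix one of them, $D$, and list the attributes as $\alpha_1^*,\dots,\alpha_d^*$ in nonincreasing order of $D$.

**Definition 1 (Approximate Top-$k$ Query [2]).** *Given $1\le k\le d$, return distinct attributes $\alpha'_1,\dots,\alpha'_k$ and estimates $\hat D(\alpha'_i)$ such that, with probability at least $1-p_f$, for all $i\le k$,*
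$$|D(\alpha'_i)-\hat D(\alpha'_i)|\le\epsilon\quad\text{and}\quad|D(\alpha^*_i)-\hat D(\alpha'_i)|\le\epsilon .$$

**Access model.** The algorithm knows $n$, $n_1$, $n_2$ and the $s_\alpha$, all of which AFFAIR also uses. It may adaptively evaluate the predicates on any record and read any cell. It has no other information about the table. A record is *touched* if either operation is applied to it. The *cost* is the number of records touched plus the number of distinct cells read. Throughout, $0<\epsilon<1$ and $0<p_f\le1/3$.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $\ell_k$, $\ell_d$ | $\ln(k/p_f)$ and $\ln(d/p_f)$ |
| $\sigma_j(s)$ | $\min\{s,n_1,n_2,\epsilon n_j\}$ for $D_{EM}$, and $0$ for the other three metrics |
| $g(\sigma,\ell)$ | $\ell+\sigma/\ln(e+\sigma/\ell)$ |
| $[x]$ | The integer nearest to $x$, with ties rounded up |
| $C$, $c$ | Positive absolute constants that may change from line to line |

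With the notation of Tab. 1, all our bounds are expressed through the sample size
$$m_j(s,\ell)=\min\left\{n_j,\ \frac{g(\sigma_j(s),\ell)}{\epsilon^2}\right\}.\tag{2}$$
It is nondecreasing in $s$ and $\ell$. Since $(e+u/x)^x\ge e+u$ for $x\ge1$ and $u\ge0$, it also satisfies $m_j(s,x\ell)\le x\,m_j(s,\ell)$ for $x\ge1$.

### 2.2 Existing Solutions

**Attribute recommendation.** TopKAttr [18] samples until confidence intervals separate the exact top $k$ attributes. AFFAIR [2] doubles the sample until its intervals certify Def. 1. Both evaluate the metric on the empirical distributions. For $D_{EM}$ with $s$ values and $m\ge s$ independent samples, that estimate has worst-case error of order $\sqrt{s/m}$ [7].

**Distance estimation.** Valiant and Valiant [16] and Jiao, Han and Weissman [7] reduce this error to $\sqrt{s/(m\log m)}$. This is minimax optimal for general distributions when $m\gtrsim s/\log s$ and $\log m\lesssim\log s$. Hao and Orlitsky [5] obtain this bias, together with strong concentration, for Lipschitz additive functionals of one distribution. These bounds do not exploit integer counts.

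**Finite populations.** The closest work is by Jana, Polyanskiy and Wu [6]. They estimate the profile (the distribution of the counts) of one population of size $N$ from a $\theta$ fraction of it, with error $O(1/(\theta\log N))$. They show that finiteness improves a rate of $1/\sqrt{\log N}$ to $1/\log N$. Their lower bound matches when $1/\sqrt{\log N}\lesssim\theta\le1/2$. The profiles of two subsets do not determine their distance. We prove a gain of the same kind for the distance, with matching bounds across support sizes, subset sizes and confidence levels.

## 3 APPROXIMATION OF METRIC FUNCTIONS

This section estimates $D(\alpha)$ for one attribute with failure probability $e^{-\ell}$, where $\ell\ge1$. Proofs are deferred to Sec. 5.

### 3.1 KS-Test, Chebyshev Distance and Euclidean Distance

**Shared samples.** For each $j$ we scan the table in an independent uniformly random order, only as far as needed. This lists $\mathcal S_j$ in random order, and we turn the list into a stream of independent uniform draws. If $x$ distinct records have been drawn so far, the next draw is a uniform one among them with probability $x/n_j$. Otherwise it is the next listed record. We also fix independent unit-rate Poisson processes $N_1(t),N_2(t)$. All estimates use the same streams and processes, and cells are cached.

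Put $t_j=C_0m_j(s_\alpha,\ell)$ for a large absolute constant $C_0$. If $t_j\ge n_j$, we read $\alpha$ on all of $\mathcal S_j$ and call the subset *scanned*. Otherwise we call it *sampled*.

For the three metrics of this subsection, we replace $\mathbf p_j$ for each sampled subset by the empirical distribution of its first $\lceil t_j\rceil$ draws. The following guarantee is standard.

**Lemma 1.** *For $D_{KS}$, $D_{CH}$ and $D_{EU}$, this estimate is within $\epsilon$ of $D(\alpha)$ with probability at least $1-e^{-\ell}$.*

### 3.2 Earth Mover Distance

We convert a Poisson count into a Gaussian observation and remove most of the noise by deconvolution. In expectation, this imitates a sample that is $L$ times larger. We then round the imitated count to an integer, which turns a small error into its square.

**An operator for one count.** Fix an even Schwartz probability density $\rho$ whose characteristic function $\hat\rho$ vanishes outside $[-1,1]$. For example, normalize the squared Fourier transform of an even smooth bump supported on $[-\frac12,\frac12]$. For $L\ge1$, define the real even Schwartz function $\kappa$ and the number $\Gamma\ge1$ by
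$$\hat\kappa(\omega)=\hat\rho(\omega/\sqrt L)\,e^{\omega^2/4},\qquad\Gamma=\int(1+2|z|)\,|\kappa(z)|\,dz .$$
Let $T_x$ have the Gamma distribution with shape $x+\frac12$ and scale $1$. For $0<\theta<1$ and a Lipschitz function $\phi$ on the nonnegative integers, define
$$(K\phi)(x)=\mathbb E\int\phi\Big(\big[(\sqrt{T_x}+z)^2/\theta\big]\Big)\,\kappa(z)\,dz .$$

**Lemma 2.** *We have $\Gamma\le Ce^{L/2}$, and the following hold.*

*(a) For each integer $a\ge0$ there is a nonnegative integer random variable $Y_a$ such that $\mathbb E(K\phi)(X)=\mathbb E\phi(Y_a)$ for $X\sim\mathrm{Poi}(\theta a)$ and all Lipschitz $\phi$. Moreover,*
$$\mathbb E|Y_a-a|\le\beta(a):=C\min\{\sqrt{v_a},v_a\},\qquad v_a=\frac a{\theta L}+\frac1{(\theta L)^2}.$$

*(b) $\sup|K\phi|\le\Gamma\sup|\phi|$ and $\mathrm{Lip}(K\phi)\le2\Gamma\,\mathrm{Lip}(\phi)/\theta$.*

**The estimator.** Let $f(a,b)=\min\{a/n_1,b/n_2\}$, so that $D_{EM}=1-\sum_if(n_{1i},n_{2i})$. Set
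$$\bar s=\min\{s_\alpha,n_1,n_2\},\qquad\Lambda=\ln(e+\bar s/\ell),\qquad L=\max\{1,\Lambda/4\}.$$
For a sampled subset, let $X_{ji}$ count the value $e_i$ among the first $N_j(t_j)$ draws. These counts are independent with laws $\mathrm{Poi}(\theta_jn_{ji})$, where $\theta_j=t_j/n_j$. Let $K_j$ be the operator above with parameters $\theta_j,L$. For a scanned subset, let $X_{ji}=n_{ji}$ and let $K_j$ be the identity.

Put $\Phi=K_1K_2f$, with $K_j$ acting on the $j$-th argument, and define
$$\hat f(x,y)=\Phi(x,y)-\Phi(x,0)-\Phi(0,y)+\Phi(0,0),\qquad\hat D_{EM}=1-\sum_i\hat f(X_{1i},X_{2i}).$$
Only values observed in both subsets contribute to the sum.

**Lemma 3.** *$|\hat D_{EM}-D_{EM}|\le\epsilon$ with probability at least $1-e^{-\ell}$.*

### 3.3 Limits of Approximation

To show that Eqn. 2 cannot be improved, we fix $j$ and the values of an attribute on the other subset. Only its values on $\mathcal S_j$ are random. We write $\nu(h)$ for the expectation of $h$ under $\nu$.

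**Definition 2 (Hard Pair).** *Two exchangeable laws $\nu_0,\nu_1$ for the sequence of $n_j$ values on $\mathcal S_j$ are $(m,\ell)$-hard if:*

- *for some $v$, we always have $D<v-\epsilon$ under $\nu_0$ and $D>v+\epsilon$ under $\nu_1$;*
- *for each $b\in\{0,1\}$ and each $[0,1]$-valued function $h$ of the first $m$ entries, $\nu_b(h)\ge\frac14$ implies $\nu_{1-b}(h)\ge e^{-\ell}$.*

**Lemma 4.** *Let $\mathcal S_1,\mathcal S_2$ be disjoint, $s\ge2$, $\epsilon\le10^{-6}$ and $\ell\ge5$. For each of the four metrics and each $j$, there is an $(m,\ell)$-hard pair on at most $s$ values with $m=\lfloor c\,m_j(s,\ell)\rfloor$.*

## 4 APPROXIMATE TOP-$k$ QUERY PROCESSING

**Approximate top-$k$ algorithm.** Halving algorithms for bandits [3, 8] shrink the error geometrically from round to round, so that the losses have a finite sum. Their last candidates need a number of samples that is polynomial in $d/k$. In a table, all those records must be located by evaluating predicates.

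Algo. 1 instead keeps the error at $\epsilon$ in every round. It prevents the losses from accumulating by saving $k$ random survivors of each round. An attribute that enters the pool more than once keeps its largest estimate.

**Algorithm 1: Halving with a Random Reserve**

1. Set $A_1=A$ and start with an empty pool.
2. For $r=1,2,\dots$:
   - For each $\alpha\in A_r$, compute the estimate $\hat D_r(\alpha)$ of Sec. 3 with $\ell=\ell_k+2r$.
   - If $|A_r|\le2k$, add all of $A_r$ to the pool with these estimates, and go to Step 3.
   - Let $A_{r+1}$ consist of the $\lceil|A_r|/2\rceil$ attributes of $A_r$ with the largest estimates.
   - Add a uniformly random $k$-subset of $A_{r+1}$ to the pool with its round-$r$ estimates.
3. Return the $k$ attributes of the pool with the largest stored estimates, in nonincreasing order, together with those estimates.

**Theoretical analysis.** The following theorems hold for each of the four metric functions.

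**Theorem 1.** *Algo. 1 answers the approximate top-$k$ query of Def. 1.*

**Theorem 2.** *Let $s_{\max}=\max_\alpha s_\alpha$. In expectation, Algo. 1 touches*
$$O\Big(\sum_{j=1}^2\frac n{n_j}\,m_j(s_{\max},\ell_d)\Big)\ \text{records and reads}\ \ O\Big(\sum_{\alpha\in A}\sum_{j=1}^2m_j(s_\alpha,\ell_k)\Big)\ \text{cells.}$$

**Theorem 3.** *Let $n_1+n_2\le n$, $s\ge2$, $\epsilon\le10^{-6}$ and $p_f\le e^{-7}$. Consider an algorithm that satisfies Def. 1 on all inputs with parameters $n,n_1,n_2,d$ and at most $s$ values per attribute. In the worst case over these inputs, its expected numbers of records touched and cells read are, respectively,*
$$\Omega\Big(\sum_{j=1}^2\frac n{n_j}\,m_j(s,\ell_d)\Big)\qquad\text{and}\qquad\Omega\Big(d\sum_{j=1}^2m_j(s,\ell_k)\Big).$$

Under the assumptions of Thm. 3, the optimal cost is therefore
$$\Theta\Big(\sum_{j=1}^2\Big(\frac n{n_j}\,m_j(s,\ell_d)+d\,m_j(s,\ell_k)\Big)\Big).$$
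Setting $\sigma_j=0$ gives the first formula of the abstract. For $D_{EM}$ with $d=1$, $n_1=n_2=n/2\le s$ and constant $p_f$, we have $\sigma_j=\epsilon n/2$, which gives the second. For constant $\epsilon$ that cost is $\Theta(n/\log n)$, whereas Eqn. 1 would give $O(\log n)$.

## 5 THEORETICAL ANALYSIS

### 5.1 Upper Bounds

**Proof of Lem. 1.** A sampled subset has $t_j=C_0\ell/\epsilon^2$. Let $\mathbf q_j$ be its empirical distribution and $\mathbf G_j$ the vector of prefix sums. The Dvoretzky–Kiefer–Wolfowitz inequality [11] gives
$$\mathbb P(\|\mathbf F_j-\mathbf G_j\|_\infty>\epsilon/4)\le2e^{-t_j\epsilon^2/8},$$
and $\|\mathbf p_j-\mathbf q_j\|_\infty\le2\|\mathbf F_j-\mathbf G_j\|_\infty$. The norm $\|\mathbf p_j-\mathbf q_j\|_2$ has mean at most $t_j^{-1/2}\le\epsilon/4$, and changing one draw changes it by at most $\sqrt2/\lceil t_j\rceil$. By McDiarmid's inequality [12], it exceeds $\epsilon/2$ with probability at most $e^{-t_j\epsilon^2/16}$. The triangle inequality and a union bound over $j$ finish the proof. □

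**Proof of Lem. 2.** The functions $\hat\kappa$ and $\hat\kappa''$ vanish outside $[-\sqrt L,\sqrt L]$ and are bounded by $CLe^{L/4}$. By Cauchy–Schwarz and Plancherel,
$$\Gamma\le C\|(1+z^2)\kappa\|_2\le C(\|\hat\kappa\|_2+\|\hat\kappa''\|_2)\le CL^{5/4}e^{L/4}\le Ce^{L/2}.$$

(a) Let $G$ be Gaussian with mean $0$ and variance $\frac12$. The variables $T_X$ and $(\sqrt{\theta a}+G)^2$ have the same law, since both have Laplace transform $(1+u)^{-1/2}e^{-\theta au/(1+u)}$. This is the classical Poisson representation of the noncentral chi-square law.

The function $y\mapsto\int\phi([(y+z)^2/\theta])\kappa(z)\,dz$ is even, so we may replace $\sqrt{T_X}$ by $\sqrt{\theta a}+G$. The characteristic function of $G$ is $e^{-\omega^2/4}$. Hence the convolution of $\kappa$ with the density of $G$ is the probability density $\sqrt L\rho(\sqrt Lz)$. Let $Z$ have this density. By Fubini's theorem, the stated identity holds with
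$$Y_a=[a+U],\qquad U=2Z\sqrt{a/\theta}+Z^2/\theta .$$
Since $Z$ is symmetric, $\mathbb EU^2=4a\,\mathbb EZ^2/\theta+\mathbb EZ^4/\theta^2\le Cv_a$. Because $a$ is an integer, $Y_a=a$ when $|U|<\frac12$. Otherwise $|Y_a-a|\le2|U|\le4U^2$. Taking expectations gives both bounds.

(b) The first bound follows from $\int|\kappa|\le\Gamma$. For the second, couple $T_{x+1}=T_x+E$ with an independent standard exponential $E$. Then
$$\big|(\sqrt{T_{x+1}}+z)^2-(\sqrt{T_x}+z)^2\big|\le E+2|z|\sqrt E .$$
The two rounded arguments of $\phi$ thus differ in expectation by at most $(1+2|z|)/\theta+1\le2(1+2|z|)/\theta$. Integrate against $|\kappa|$. □

**Proof of Lem. 3.** The estimate is exact if both subsets are scanned. Write $\sigma_j=\sigma_j(s_\alpha)=\min\{\bar s,\epsilon n_j\}$ and $u=\bar s/\ell$. The constants $C$ below do not depend on $C_0$.

*Sample sizes.* Suppose $\mathcal S_j$ is sampled. Then $n_j>t_j\ge C_0(\ell+\sigma_j/\Lambda)/\epsilon^2$. If $\sigma_j=\epsilon n_j$, this forces $\epsilon>1/\Lambda$, so $\sigma_j\ge\bar s/\Lambda$. The last inequality also holds if $\sigma_j=\bar s$. Therefore
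$$t_jL\ge\frac{C_0\sigma_j}{4\epsilon^2}\qquad\text{and}\qquad t_j\ge\frac{C_0\ell}{\epsilon^2}\Big(1+\frac u{\Lambda^2}\Big).\tag{3}$$

*Bias.* Let $I$ index the values that occur in both subsets, so $|I|\le\bar s$. Values outside $I$ contribute zero to both the true sum and the estimated sum.

Consider a value in $I$ with counts $a,b$. Apply Lem. 2(a) in each sampled coordinate, noting that a true count of $0$ always gives an observed count of $0$. With $Y$ and $Y'$ independent, we get
$$\mathbb E\hat f=\mathbb E\big(f(Y_a,Y'_b)-f(Y_a,Y'_0)-f(Y_0,Y'_b)+f(Y_0,Y'_0)\big).$$
For a scanned subset, the corresponding variable equals the true count and we set $\beta_j=0$. The function $f$ vanishes on the axes and is $1/n_j$-Lipschitz in argument $j$, and $\beta_j$ is nondecreasing. Hence
$$|\mathbb E\hat D_{EM}-D_{EM}|\le\sum_{j=1}^2\frac4{n_j}\sum_{i\in I}\beta_j(n_{ji}).$$
For a sampled subset put $x=\bar s/(t_jL)$ and $y=n_j/(t_jL)$. Using $\sum_i\sqrt{n_{ji}}\le\sqrt{\bar sn_j}$, $\sum_in_{ji}\le n_j$ and $|I|\le n_j$, with sums over $I$, we obtain
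$$\frac1{n_j}\sum_{i\in I}\beta_j(n_{ji})\le C\min\{\sqrt x+x,\ y+y^2\}.$$
By Eqn. 3, $x\le4\epsilon^2/C_0$ if $\sigma_j=\bar s$, and $y\le4\epsilon/C_0$ if $\sigma_j=\epsilon n_j$. The bias is thus at most $\epsilon/2$ for large $C_0$.

*Concentration.* By the two bounds of Lem. 2(b), $\Phi$ is $2\Gamma^2/t_j$-Lipschitz in a sampled coordinate $j$. So $\hat D_{EM}$ is $4\Gamma^2/t_j$-Lipschitz in each $X_{ji}$.

Let $X,X'$ be independent $\mathrm{Poi}(\mu)$ variables, let $h$ be $b$-Lipschitz, and let $|\lambda|b\le1$. Jensen's inequality and symmetry give
$$\mathbb Ee^{\lambda(h(X)-\mathbb Eh(X))}\le\mathbb E\cosh\big(\lambda b(X-X')\big)=e^{2\mu(\cosh(\lambda b)-1)}\le e^{2\mu\lambda^2b^2}.$$
Apply this to the increments of the Doob martingale that reveals the counts one at a time. The means of the counts of subset $j$ sum to $t_j$. If $t$ is the least $t_j$ among the sampled subsets, we get
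$$\mathbb Ee^{\lambda(\hat D_{EM}-\mathbb E\hat D_{EM})}\le e^{64\Gamma^4\lambda^2/t}\qquad\text{for }|\lambda|\le t/(4\Gamma^2).$$
Taking $\lambda=\pm\epsilon t/(256\Gamma^4)$ yields
$$\mathbb P\big(|\hat D_{EM}-\mathbb E\hat D_{EM}|>\epsilon/2\big)\le2\exp\big(-\epsilon^2t/(1024\Gamma^4)\big).$$
Finally, $\Gamma^4\le Ce^{2L}\le C\sqrt{e+u}\le C(1+u/\Lambda^2)$. By Eqn. 3, the probability is at most $e^{-\ell}$ for large $C_0$. □

**Proof of Thm. 1.** The sizes $|A_r|=\lceil d/2^{r-1}\rceil$ and the last round $R$ are deterministic. The streams define $\hat D_r(\alpha)$ for every $\alpha\in A$, whether or not the algorithm computes it. Call an estimate *bad* if its error exceeds $\epsilon$. By Lems. 1 and 3, a round-$r$ estimate is bad with probability at most $\delta_r=p_fe^{-2r}/k$.

In a round $r<R$, the expected number of bad estimates added to the pool is at most $d\delta_r\cdot k/|A_{r+1}|\le2^rk\delta_r$. In round $R$ it is at most $d\delta_R\le2^Rk\delta_R$. These bounds need no independence between attributes or rounds. Since
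$$\sum_{r\ge1}(1+2^r)k\delta_r<p_f,$$
with probability at least $1-p_f$ no estimate in the pool and no estimate of $\alpha_1^*,\dots,\alpha_k^*$ is bad. Assume this event and fix $i\le k$.

The first condition of Def. 1 is immediate. The $i$ attributes $\alpha'_1,\dots,\alpha'_i$ have true values at least $\hat D(\alpha'_i)-\epsilon$, so $D(\alpha_i^*)\ge\hat D(\alpha'_i)-\epsilon$.

For the other direction, we need $i$ attributes in the pool with estimates at least $D(\alpha_i^*)-\epsilon$. If $\alpha_1^*,\dots,\alpha_i^*$ all reach round $R$, they qualify. Otherwise one of them is dropped in some round $r$. Every member of $A_{r+1}$ then has a round-$r$ estimate at least $D(\alpha_i^*)-\epsilon$, and $k$ of them enter the pool. □

**Proof of Thm. 2.** We first show that for $\ell,x\ge1$,
$$g(\sigma,\ell+x)\le3g(\sigma,\ell)+3x^2.\tag{4}$$
If $\sigma\ge(\ell+x)^2/\ell$, then $\sigma/(\ell+x)\ge\sqrt{\sigma/\ell}$. The logarithm in $g$ then shrinks by a factor of at most $2$, and the left side is at most $2g(\sigma,\ell)+x$. Otherwise $\sigma\le2\ell+2x^2$, and the left side is at most $\ell+x+\sigma\le3\ell+3x^2$.

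*Cells.* Let $r_\alpha$ be the last round containing $\alpha$. At most $4d/2^r$ attributes reach round $r$, so $\sum_\alpha r_\alpha^2\le Cd$ on every run. Let $\Xi=2+\max_j\sup_{t\ge1}N_j(t)/t$. We have
$$\sup_{t\ge1}N_j(t)/t\le2+2\sum_{i\ge0}2^{-i}|N_j(2^i)-2^i|,$$
and the $i$-th summand has mean at most $2^{-i/2}$. Hence $\mathbb E\Xi\le C$.

The samples are nested across rounds. By Eqn. 4, the number of cells read is at most
$$C_0\Xi\sum_{\alpha,j}m_j(s_\alpha,\ell_k+2r_\alpha)\le C_0\Xi\sum_{\alpha,j}\Big(3m_j(s_\alpha,\ell_k)+12r_\alpha^2\min\{n_j,\epsilon^{-2}\}\Big).$$
Since $\min\{n_j,\epsilon^{-2}\}\le m_j(s_\alpha,\ell_k)$ for every $\alpha$, the bound on cells follows.

*Records.* We have $R\le1+\log_2d$, so $\ell_k+2R\le C\ell_d$. Every draw used is among those that an attribute of support size $s_{\max}$ would use in round $R$, unless that attribute would scan the subset. In either case, the number $x$ of distinct records of $\mathcal S_j$ that it would need has mean $O(m_j(s_{\max},\ell_d))$ and is independent of the scan order. The $x$-th record of $\mathcal S_j$ has expected position $x(n+1)/(n_j+1)\le xn/n_j$ in that order. Sum over $j$. □

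### 5.2 Lower Bounds

We use the following special case of Paturi's theorem on symmetric Boolean functions [13]. *If $1\le\tau\le W_0/2$ are integers and a real polynomial is within $\frac13$ of the indicator of $\{\tau\}$ on $\{0,\dots,W_0\}$, then its degree is at least $c\sqrt{\tau W_0}$.*

The first auxiliary lemma turns this into integer-valued priors with small means.

**Lemma 5.** *There is an absolute constant $C_1\ge1$ with the following property. For integers $1\le\tau\le q$ and $W=\lfloor C_1q^2/\tau\rfloor$, there are distributions $\pi_0,\pi_1$ on $\{0,\dots,W\}$ with equal moments up to order $q$, with means at most $2\tau+1$, and with*
$$\mathbb E_{\pi_1}|x-(2\tau+1)|-\mathbb E_{\pi_0}|x-(2\tau+1)|\ge1/12 .$$

**Proof.** Take $W_0=\lceil Cq^2/\tau\rceil\ge2\tau$ with $C$ large. By Paturi's theorem, no polynomial of degree at most $q$ is within $\frac13$ of the indicator of $\{2\tau\}$ on $\{\tau,\dots,\tau+W_0\}$. Linear programming duality gives a function $\psi$ on this set that is orthogonal to all such polynomials and satisfies $\sum|\psi(x)|=1$ and $\psi(2\tau)>\frac13$.

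With $\Delta$ denoting the forward difference, define a signed measure $\mu$ on $\{0,\dots,\tau+W_0+2\}$ by
$$\mu(\phi)=\sum_x\psi(x)\,\frac\tau x\,\big(\Delta^2\phi(x)-\Delta^2\phi(0)\big).$$
If $\phi$ is a polynomial of degree at most $q$, then so is $(\Delta^2\phi(x)-\Delta^2\phi(0))/x$, and hence $\mu(\phi)=0$. Since $x\ge\tau$ in the sum,
$$\sum_y|\mu(\{y\})|\le8,\qquad\sum_yy\,|\mu(\{y\})|\le\sum_x|\psi(x)|\frac\tau x(4x+8)\le4\tau+8 .$$
For $\phi(x)=|x-(2\tau+1)|$, the second difference is $2$ at $2\tau$ and $0$ elsewhere. So $\mu(\phi)=\psi(2\tau)>\frac13$.

The positive and negative parts $\mu_+,\mu_-$ have equal mass, at most $4$. Let $\pi_1$ and $\pi_0$ be $\mu_+/4$ and $\mu_-/4$, each with its missing mass placed at $0$. Then $\pi_1-\pi_0=\mu/4$, and both means are at most $\tau+2\le2\tau+1$. □

The second lemma shows that matching moments hide a count even when the total number of records is fixed.

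**Lemma 6.** *Let $0<\theta\le\frac12$, and let $q\le V$, $a_0$ and $M'\ge2a_0+V$ be positive integers. Put $P_a=\mathrm{Bin}(a,\theta)\otimes\mathrm{Bin}(M'-a,\theta)$. If two priors on $\{a_0,\dots,a_0+V\}$ have equal moments up to order $q$, then the corresponding mixtures of $P_a$ have total variation distance at most*
$$\Big(\frac{CV}q\min\big\{\theta,\sqrt{\theta q/a_0}\big\}\Big)^q .$$

**Proof.** Identify a law with its generating polynomial. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. With $u(z)=1-\theta+\theta z$, we have $P_a=u(z)^au(y)^{M'-a}$. For $a_0\le a\le a_0+V-q$,
$$\Delta^qP_a=\theta^q(z-y)^q\,u(z)^a\,u(y)^{M'-a-q},$$
and the exponents of $u(z)$ and $u(y)$ are both at least $a_0$. Put $p=\lfloor a_0/q\rfloor$. By unimodality of the binomial law,
$$\|(z-y)u(z)^pu(y)^p\|\le2\|(z-1)u(z)^p\|=4\max_x\mathbb P(\mathrm{Bin}(p,\theta)=x)\le C\min\{1,((p+1)\theta)^{-1/2}\}.$$
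Hence $\|\Delta^qP_a\|\le(C\min\{\theta,\sqrt{\theta q/a_0}\})^q$. For $0\le x\le V$, Newton's formula reads
$$P_{a_0+x}=\sum_{i<q}\binom xi\Delta^iP_{a_0}+\sum_{i=0}^{x-q}\binom{x-1-i}{q-1}\Delta^qP_{a_0+i}.$$
The first sum has the same mean under both priors. The coefficients of the second sum add up to $\binom xq\le(eV/q)^q$. □

**Proof of Lem. 4.** Write $N=n_j$, $N'=n_{3-j}$ and $\sigma=\sigma_j(s)$. Let $\mathrm{KL}_m(\nu\|\nu')$ be the relative entropy between the laws of the first $m$ entries. For a $[0,1]$-valued function $h$ of these entries, data processing gives $\mathrm{KL}_m(\nu\|\nu')\ge\nu(h)\ln(1/\nu'(h))-\ln2$. Since $\ell\ge5$,
$$\mathrm{KL}_m(\nu\|\nu')\le\frac\ell{20}\ \text{ and }\ \nu(h)\ge\frac15\quad\Longrightarrow\quad\nu'(h)\ge\frac{e^{-\ell/4}}{32}\ge e^{-\ell}+e^{-2\ell}.\tag{5}$$

*Step 1: two values.* Give the other subset the constant value $e_1$. Under $\nu_b$, place $u_b$ copies of $e_2$ uniformly at random in $\mathcal S_j$ and $e_1$ elsewhere, where
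$$u_0=\lfloor N/2\rfloor,\qquad u_1=u_0+\lfloor2\epsilon N\rfloor+1 .$$
All four metrics equal $u_b/N$, so the gap exceeds $2\epsilon$.

Take $m=\lfloor c\min\{N,\ell/\epsilon^2\}\rfloor$ with $c$ small. If $m=0$, the pair is trivially hard. Otherwise $N\ge1/c$. Given any history of fewer than $m$ entries, the two probabilities that the next entry is $e_2$ lie in $[\frac14,\frac34]$ and differ by at most $4\epsilon+2/N$. By the chain rule, $\mathrm{KL}_m\le Cm(\epsilon^2+N^{-2})\le\ell/20$ in both directions. By Eqn. 5, the pair is hard.

This proves the lemma when $\sigma/\ell$ is bounded by an absolute constant, which covers $D_{KS}$, $D_{CH}$ and $D_{EU}$. It remains to treat $D_{EM}$ with $\sigma/\ell$ large. Since we may take the better of two pairs, it suffices to build one with
$$m\ge\Big\lfloor c\min\Big\{N,\frac\sigma{\epsilon^2\ln(e+\sigma/\ell)}\Big\}\Big\rfloor.\tag{6}$$

*Step 2: parameters.* We use $J=\lceil250\ell\rceil$ groups, each with $r=\lfloor\sigma/(16J)\rfloor$ *main values*. We may assume that $r$ exceeds any given absolute constant. The number $B=rJ$ of main values lies in $[\sigma/32,\sigma/16]$.

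In the other subset, each main value occurs $a'=\lfloor N'/(16B)\rfloor\ge1$ times. The remaining records there share a value that is absent from $\mathcal S_j$. Put $a^*=a'N/N'$. Then
$$\frac1{2\epsilon}\le\frac N{2\sigma}\le\frac N{32B}\le a^*\le\frac N{16B}\le\frac{2N}\sigma.\tag{7}$$

In $\mathcal S_j$, each group owns $M=\lfloor N/J\rfloor\ge8ra^*$ records. Its main values have counts $a_1,\dots,a_r$, and a filler value private to the group takes its remaining records. One further value takes the $N-JM$ leftover records. This uses at most $B+J+2\le s$ values. Define the *score* of a group as $S=\sum_i\min\{a_i,a^*\}$. Then
$$D_{EM}=1-\frac1N\sum_{\text{groups}}S.\tag{8}$$

Set
$$w=\lceil40000\,\epsilon a^*\rceil,\quad q=\lceil2\ln r\rceil,\quad\tau=\min\{q,\lfloor a^*/(8w)\rfloor\},\quad a_0=[a^*]-(2\tau+1)w .$$
Eqn. 7 and $\epsilon\le10^{-6}$ give $24\le w\le80000\,\epsilon a^*\le a^*/8$. Hence $\tau\ge1$ and $a^*/2\le a_0\le a^*$. Take $\pi_0,\pi_1$ and $W$ from Lem. 5, and put $V=wW$. Note that $q\le W\le C\ln^2r$.

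*Step 3: two types of group.* In a group of *type* $b$, the counts are $a_i=a_0+wx_i$ with independent $x_i\sim\pi_b$. Each has mean at most $[a^*]\le2a^*$. Let $z_b$ be the mean score. Using $\min\{a,a^*\}=\frac12(a+a^*-|a-a^*|)$, the bound $|a^*-[a^*]|\le\frac12$ and Lem. 5, we get
$$\gamma:=z_0-z_1\ge\frac r2\Big(\frac w{12}-1\Big)\ge\frac{rw}{48}.$$

Call a type-$b$ group *regular* if $\sum_ia_i\le4ra^*$ and $|S-z_b|\le\gamma/20$. Each count ranges over an interval of length $V$. By Hoeffding's inequality, a group is irregular with probability at most
$$\xi=3\exp\big(-2r/(960W)^2\big).$$
The same $\xi$ bounds the probability that a sum of at most $r$ independent counts, each of either type, exceeds $4ra^*$. Since $W\le C\ln^2r$, we have $r\xi\to0$ as $r\to\infty$, uniformly in the other parameters.

*Step 4: the types look alike.* Keep each record independently with probability
$$\theta=\min\Big\{\frac12,\frac{c_1}{\epsilon^2qa^*}\Big\},$$
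where $c_1$ is a small absolute constant. We check that the base of the power in Lem. 6 is at most $1/e$.

- If $\tau=q$, then $V\le Cwq$, and the base is at most $Cw\sqrt{\theta q/a^*}\le C\sqrt{c_1}$.
- Otherwise $\tau\ge a^*/(16w)$. Then $V\le Cw^2q^2/a^*$, and the base is at most $Cw^2q\theta/a^*\le Cc_1$.

Now change the priors of $a_1,\dots,a_r$ from type $0$ to type $1$ one at a time. For this comparison only, let the filler count be $\max\{0,M-\sum_ia_i\}$. At each change, condition on the other $r-1$ counts. Except with probability $\xi$, they leave $M'\ge4ra^*\ge2a_0+V$ records for the current value and the filler. By Lem. 6, the law of the histogram of kept records therefore moves by at most $\xi+e^{-q}$ in total variation.

Let $O_b$ be the law of this histogram for a type-$b$ group conditioned on being regular. For large $r$,
$$\zeta:=\mathrm{TV}(O_0,O_1)\le r(\xi+e^{-q})+2\xi\le10^{-5}.$$

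*Step 5: high confidence.* Define $\tilde\nu_b$ as follows. Independently, each group gets type $b$ with probability $\frac23$ and the other type otherwise. Its counts are drawn conditioned on regularity. The $N$ values are then put in uniformly random order.

Under $\tilde\nu_b$, the histograms of kept records in the groups are independent with law $\frac23O_b+\frac13O_{1-b}$. The relative entropy between these two mixtures, in either direction, is at most their chi-square divergence, which is at most
$$\sum\frac{(O_0-O_1)^2/9}{(O_0+O_1)/3}\le\zeta .$$
The leftover records carry no information. So the relative entropy for the whole histogram is at most $J\zeta$.

The number $T$ of kept records has law $\mathrm{Bin}(N,\theta)$ and is independent of the values. Given $T=t$, the histogram is distributed as that of the first $t$ entries. By exchangeability it is a sufficient statistic for those entries. Hence
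$$\sum_t\mathbb P(T=t)\,\mathrm{KL}_t(\tilde\nu_b\|\tilde\nu_{1-b})\le J\zeta .$$
Put $m=\lfloor\theta N\rfloor$. Since $\mathrm{KL}_t$ is nondecreasing in $t$ and $\mathbb P(T\ge m)\ge\frac12$, we obtain $\mathrm{KL}_m\le2J\zeta\le\ell/20$. This $m$ satisfies Eqn. 6, by Eqn. 7 and $q\le3\ln(e+\sigma/\ell)$.

Finally, let $\nu_b$ be $\tilde\nu_b$ conditioned on at least $3J/5$ groups having type $b$. By Hoeffding's inequality, the excluded event has probability at most $e^{-2J/225}\le e^{-2\ell}$. If $\nu_b(h)\ge\frac14$, then $\tilde\nu_b(h)\ge\frac15$, and Eqn. 5 gives
$$\nu_{1-b}(h)\ge\tilde\nu_{1-b}(h)-e^{-2\ell}\ge e^{-\ell}.$$
The total score is at least $J(z_1+0.55\gamma)$ under $\nu_0$ and at most $J(z_1+0.45\gamma)$ under $\nu_1$. By Eqns. 7 and 8, the distance under $\nu_1$ exceeds that under $\nu_0$ by at least
$$\frac{J\gamma}{10N}\ge\frac{Bw}{480N}\ge\frac{40000\,\epsilon}{480\cdot32}>2\epsilon .\qquad\square$$

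**Proof of Thm. 3.** It suffices to prove each bound for a fixed $j$. Take $\ell=\ell_k-2$ for cells and $\ell=\ell_d-2$ for records. Then $\ell\ge5$, and subtracting $2$ changes $m_j$ by a factor of at most $2$. Let $\nu_0,\nu_1$ be the $(m,\ell)$-hard pair of Lem. 4, with threshold $v$. Note that $m+1\ge c\,m_j(s,\ell)$.

For $H\subseteq A$, define a random input $\mathbb P_H$. The subsets are disjoint. On $\mathcal S_j$ the attributes are independent, with law $\nu_1$ for those in $H$ and $\nu_0$ for the rest. On the other subset they take the fixed values of Lem. 4, and elsewhere they are constant. All $n$ records are then permuted uniformly at random.

Let $\hat H$ be the set of returned attributes whose estimates exceed $v$. If $|H|\le k$, the first condition of Def. 1 implies $\hat H\subseteq H$, and the second implies $|\hat H|\ge|H|$. Hence $\mathbb P_H(\hat H\ne H)\le p_f$.

Let $Q_\alpha$ be the number of cells of $\alpha$ read in $\mathcal S_j$. By exchangeability, we may answer the $i$-th such read with the $i$-th entry of a sequence drawn from $\nu_0$ or $\nu_1$. Let $E$ be an event determined by the output. Given the sequence, the probability of $E\cap\{Q_\alpha\le m\}$ is a function of its first $m$ entries, and this function is the same under both laws. Def. 2 therefore gives, for $\alpha\notin H$:

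(∗) *If $E\cap\{Q_\alpha\le m\}$ has probability at least $\frac14$ under one of $\mathbb P_H$ and $\mathbb P_{H\cup\{\alpha\}}$, then $E$ has probability at least $e^{-\ell}$ under the other.*

*Cells.* Let $k'=\min\{k,\lceil d/2\rceil\}\ge k/2$. For every $H'$ of size $k'$, the events $\hat H=H'\setminus\{\alpha\}$ with $\alpha\in H'$ are disjoint errors under $\mathbb P_{H'}$. Consequently, over uniformly random pairs $(H,\alpha)$ with $|H|=k'-1$ and $\alpha\notin H$, the average of $\mathbb P_{H\cup\{\alpha\}}(\hat H=H)$ is at most $2p_f/k$.

For at least half of the pairs, this probability is at most $4p_f/k<e^{-\ell}$. For those pairs, (∗) gives $\mathbb P_H(\hat H=H,\ Q_\alpha\le m)<\frac14$, so $\mathbb P_H(Q_\alpha>m)\ge0.7$. Since $d-k'+1\ge d/2$, some $H$ satisfies
$$\mathbb E_H\sum_\alpha Q_\alpha\ge0.7\,(m+1)\,d/4 .$$

*Records.* The $d$ events $\hat H=\{\alpha\}$ are disjoint errors under $\mathbb P_\emptyset$. So one of them has probability at most $p_f/d<e^{-\ell}$. For that $\alpha$, (∗) gives $\mathbb P_{\{\alpha\}}(Q_\alpha>m)\ge0.7$. With this probability, the algorithm touches at least $m+1$ records of $\mathcal S_j$.

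List the records in the order in which they are first touched, and append the untouched ones in table order. Because the table was permuted uniformly, this list is a uniformly random ordering. Its first $t=\lfloor(m+1)n/(4n_j)\rfloor$ positions contain at most $(m+1)/4$ records of $\mathcal S_j$ in expectation. By Markov's inequality, they contain $m+1$ or more with probability at most $\frac14$. So with probability at least $0.45$, the algorithm touches at least $t+1\ge(m+1)n/(4n_j)$ records.

Each bound holds on average over a random input, and hence for some fixed input. □

## 6 RELATED WORK

For independent bandit arms, the rate $d\log(k/p_f)/\epsilon^2$ for approximate top-$k$ selection is due to Kalyanakrishnan and Stone [8], building on median elimination [3]. A matching lower bound is in [9], and Cao et al. [1] study rank-by-rank guarantees. The same logarithm arises for threshold functions under noisy queries [4]. Our cell bound for $D_{KS}$, $D_{CH}$ and $D_{EU}$ is the counterpart of this rate for tables. Algo. 1 attains it with dependent attributes while also touching an optimal number of records.

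The effective enlargement of a sample by a logarithmic factor is known from [5, 7, 16, 19]. Deconvolution with band-limited kernels is classical [15], and Lepski, Nemirovski and Spokoiny [10] used trigonometric approximation to estimate nonsmooth functionals in Gaussian noise. Our estimator combines these ideas with rounding to the integer counts of the table.

Lower bounds by matching moments appear in [10, 16, 19]. The division by $x$ in Lem. 5 adapts a change of measure of Wu and Yang [19]. Integer-valued priors and approximation on integer grids were used for counting distinct elements in [14, 20]. Here the priors come from Paturi's theorem [13], and Lem. 6 makes them usable for sampling without replacement from a population of exactly known size.

## 7 CONCLUSION

For small $\epsilon$ and $p_f$, known subset sizes with $n_1+n_2\le n$, and a common support bound, we have determined the worst-case data access needed by the approximate top-$k$ query under all four metric functions. Locating records costs a confidence term $\log(d/p_f)$, and reading attributes costs a confidence term $\log(k/p_f)$. For the Earth Mover distance, integer counts cap the effective support size of subset $j$ at $\epsilon n_j$.
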